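# The Limits of Segmenting Customers on Worst-Case Preference Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recovery guarantees of Jagabathula, Subramanian and Venkataraman (2017) hold whichever items each customer labels, but they assume that items are interchangeable within known categories. We determine how far such guarantees extend when the categories are hidden. Segments and categories are drawn independently of the preference graph, from a fixed model with known parameters. Consider graphs with at least $\ell$ labels per customer, at least $\kappa\ell$ labels per item, and no degree above $\ell^{9/8}$. We show that the worst-case misclassification rate of the best rule is $e^{-(E+o(1))\ell}$, where $E$ solves an explicit finite-dimensional optimization problem. The exponent is positive exactly when the model has no nontrivial symmetry, and no connectivity or expansion is needed. It can be arbitrarily smaller than the exponent of an oracle who knows the categories. Small complete bipartite graphs come within a factor of two of the worst exponent, and this factor is best possible. We also find the limiting worst-case accuracy of local rules, which include pooled projection. In one two-segment model they do asymptotically no better than guessing on some regular graphs, although the oracle exponent is attainable there.

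## 1. Introduction

A firm that segments its customers from clicks, purchases or ratings has little say in who responds to what. Its data form a bipartite *preference graph*, with one labeled edge for each response. This graph may be disconnected, may consist of small dense groups, or may have no short cycles. A guarantee is most useful when it covers all of these cases.

Jagabathula, Subramanian and Venkataraman (2017), henceforth JSV, prove guarantees of this kind. Their projection technique fits one pooled model, scores each customer by likelihood under that model, and clusters the scores. Their theorems constrain the graph only through the number of labels that each customer provides in each category. Logarithmically many labels give a polynomially small misclassification rate.

The graph plays no further role because their models treat the items of a known category as interchangeable. The catalogs that motivate their method are unstructured, however, and their eBay study fits a separate distribution to every item. When categories are hidden, a label can be interpreted only through other customers' labels on the same item. We ask how much of a graph-free guarantee survives, both for the projection technique and for any method at all.

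We obtain four results.

1. *Exact worst-case exponent.* We construct graphs on which every rule has misclassification rate at least $e^{-(E+o(1))\ell}$. We prove that no graph with the same minimum degrees, and maximum degree at most $\ell^{9/8}$, has a smaller exponent (Theorems 1 and 2).

2. *A criterion for recovery.* The exponent is positive if and only if the model has no nontrivial symmetry. The same criterion governs all graphs with $\ell$ labels per customer and arbitrary item degrees, provided $\ell$ and the average item degree grow (Theorem 3).

3. *The worst graphs.* A small panel of customers who all label the same items is worst up to a factor of two in the exponent. In some models, exchanging items between just two customers of different panels loses almost that whole factor (Theorem 4).

4. *Limits of projection.* We determine which segments can be separated on every graph by a bounded number of local rounds of pooling and scoring. Separating any others can require order $\log m/\log\ell$ rounds with $m$ customers (Theorem 5).

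Like the classifiers that JSV analyze, our rules may use the true parameters. Unlike JSV, we draw segment memberships at random. The upper bounds in Theorems 2–4 concern the Bayes rule, and we make no claim about its running time.

### 1.1. Relevant literature

Our model is the latent block model (Govaert and Nadif 2003), observed on a prescribed graph. For large, completely observed block and mixture models, optimal error rates are typically governed by the Chernoff information of an oracle testing problem (Abbe and Sandon 2015, Zhou and Amini 2020, Dreveton et al. 2024). On worst-case graphs, we show that this remains the answer when all like probabilities are distinct, but not in general.

Recovery on deterministic graphs has been studied for noisy differences of labels (Abbe et al. 2014, Chen, Suh and Goldsmith 2016, Chen, Kamath, Suh and Tse 2016). Such models are symmetric, and the guarantees depend on cuts, expansion or geometry.

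The closest work is that of Gaudio et al. (2024) on Euclidean random graphs; see also Gaudio and Jin (2026). In dimension one, they recover the labels on a disconnected graph when all edge distributions are distinct. They conjecture that, above the oracle threshold, it suffices that the model have no nontrivial relabeling. The idea that asymmetry can replace connectivity therefore appears in their work. Our results, in a bipartite setting, need neither geometry nor distinct edge distributions, and they identify the exponent when it falls below the oracle's.

The upper bound examines the disagreement cluster of two configurations, as in van den Berg (1993). It summarizes that cluster using the graph container method of Kleitman and Winston (1982) and Sapozhenko (1987). Our compatible relations resemble the patterns of Peled and Spinka (2020). The refinement in Section 3.4 is classical (Ramana et al. 1994), and the failure of local algorithms in balanced random block models is well known (see Kanade et al. 2016).

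## 2. Setup and Worst-Case Exponent

The preference graph $\mathcal P$ is a fixed simple bipartite graph on $m$ customers and $n$ items. We write $N(u)$ for the set of neighbors of node $u$. Logarithms are natural.

**Definition 1 (Latent Class Hidden Category Model (LC-HID)).** Let $q$ and $p$ be positive probability vectors on $[K]$ and $[B]$, with $K\ge2$. Let $\alpha\in(0,1)^{K\times B}$ have distinct rows and distinct columns. Independently, each customer $i$ draws a segment $z_i\sim q$ and each item $j$ draws a category $z_j\sim p$. Given these *types*, the edges carry independent labels $X_{ij}\sim f_{z_iz_j}$, where $f_{kb}(+1)=\alpha_{kb}$ and $f_{kb}(-1)=1-\alpha_{kb}$.

The case $B=1$ is JSV's LC-IND model with random memberships. A *rule* sees the parameters, the graph and the labels. Its *misclassification rate* is $\frac1m\sum_i\Pr[\hat z_i\ne z_i]$, and $\mathrm{err}(\mathcal P)$ denotes the smallest such rate.

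A *symmetry* is a pair of permutations $(\sigma,\tau)$ with $q_{\sigma k}=q_k$, $p_{\tau b}=p_b$ and $\alpha_{\sigma k,\tau b}=\alpha_{kb}$ for all $k,b$. The model is *rigid* if its only symmetry is the identity.

For $\kappa>0$, let $\mathcal G(\ell,\kappa)$ consist of all finite graphs with customer degrees at least $\ell$, item degrees at least $\kappa\ell$, and all degrees at most $\ell^{9/8}$. There is no bound on their size. The model and $\kappa$ stay fixed as $\ell\to\infty$.

### 2.1. Compatible relations

Errors occur when two assignments of types explain the same labels. A *pair* records a node's type under both assignments, and it is *diagonal* if the two types agree. A customer pair $(k,k')$ and an item pair $(b,b')$ are *compatible* if $\alpha_{kb}=\alpha_{k'b'}$.

A *relation* is a nonempty set $R$ of customer pairs or $S$ of item pairs. It is diagonal if all its pairs are, and $\mathrm{Id}$ denotes the whole diagonal. We write $R\sim S$ if every pair of $R$ is compatible with every pair of $S$.

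View a relation as a bipartite graph between two copies of its type set. Its *blocks* are the connected components that contain an edge, each recorded by its two sides. For $s\in[0,1]$, define the costs

$$\psi_s(R)=-\log\sum_{(A,A')}q(A)^sq(A')^{1-s},\qquad \psi_s(S)=-\log\sum_{(J,J')}p(J)^sp(J')^{1-s},$$

where the sums run over blocks. For an off-diagonal customer pair $\omega=(k,k')$, also define

$$\psi_s(S\mid\omega)=-\log\sum_{(J,J')}\sum_{\xi=\pm1}\Big(\sum_{b\in J}p_bf_{kb}(\xi)\Big)^s\Big(\sum_{b\in J'}p_bf_{k'b}(\xi)\Big)^{1-s}.$$

This last cost also charges for the label that the item receives from a customer with pair $\omega$.

### 2.2. Traps

A trap describes the surroundings of a *root* customer whose segment is ambiguous. Up to rounding, it has $x_R\ell$ customers with relation $R$ and $(y_S+w_S)\ell$ items with relation $S$. The root labels $w_S\ell$ of these items.

**Definition 2 (Trap).** A trap consists of an off-diagonal customer pair $\omega$ and nonnegative masses $x_R,y_S,w_S$ such that:

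1. $\sum_Sw_S\ge1$;
2. $\sum_{S\sim R}(y_S+w_S)\ge1$ for every non-diagonal $R$ with $x_R>0$;
3. $\sum_{R\sim S}x_R\ge\kappa$ for every non-diagonal $S$ with $y_S+w_S>0$.

The *worst-case exponent* is the least cost of a trap:

$$E=\min_{\text{traps}}\ \max_{0\le s\le1}\Big\{\sum_Rx_R\psi_s(R)+\sum_Sy_S\psi_s(S)+\sum_Sw_S\psi_s(S\mid\omega)\Big\}.\tag{1}$$

The *oracle exponent* $E_0=\min_\omega\max_s\psi_s(\mathrm{Id}\mid\omega)$ is the Chernoff exponent for classifying a customer when all categories are revealed.

## 3. Theoretical Results

Proofs are deferred to the Appendix.

**Lemma 1 (Positivity of the exponent).** *The minimum in (1) is attained, and $0\le E\le E_0$. Moreover, $E>0$ if and only if the model is rigid.*

### 3.1. Necessary conditions for recovery on every graph

**Theorem 1 (Lower bound under LC-HID model).** *For all large $\ell$, some $\mathcal P\in\mathcal G(\ell,\kappa)$ satisfies*

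$$\mathrm{err}(\mathcal P)\ge\ell^{-C}e^{-E\ell},$$

*where $C$ depends only on the model and $\kappa$. If the model is not rigid, then $\mathrm{err}(\mathcal P)\ge\min_kq_k$ for every graph. On sufficiently many disjoint copies of the graph, both bounds hold up to a factor of two even if the output is scored under its best global relabeling.*

The last sentence shows that the obstruction is not merely the naming of segments.

### 3.2. Sufficient conditions for recovery on every graph

The graphs behind Theorem 1 have components with only $O(\ell)$ nodes. Our main result shows that larger or more intricate graphs give no smaller exponent.

**Theorem 2 (Matching upper bound under LC-HID model).** *Uniformly over $\mathcal P\in\mathcal G(\ell,\kappa)$ and its customers $i$, the Bayes rule satisfies $\Pr[\hat z_i\ne z_i]\le e^{-(E-o(1))\ell}$. Consequently,*

$$\sup_{\mathcal P\in\mathcal G(\ell,\kappa)}\mathrm{err}(\mathcal P)=e^{-(E+o(1))\ell}.$$

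**Corollary 1 (Threshold for exact recovery).** *Suppose the model is rigid, fix $\varepsilon>0$, and let $\ell,m\to\infty$.*

1. *If $\ell\ge(1+\varepsilon)(\log m)/E$, then on every graph in $\mathcal G(\ell,\kappa)$ with at most $m$ customers, the Bayes rule classifies all customers correctly with probability tending to one.*
2. *If $\ell\le(1-\varepsilon)(\log m)/E$, then on some such graph this probability tends to zero for every rule, even up to relabeling.*

Thus the logarithmic sample size of JSV survives in rigid models, and $1/E$ is its best constant over this class.

JSV place no restriction on item degrees. In that generality rigidity still suffices when the average item degree grows, at a slower rate.

**Theorem 3 (Recovery with arbitrary item degrees).** *Suppose the model is rigid, every customer has degree $\ell$, and $d=\min(\ell,m\ell/n)\ge2$. Then $\mathrm{err}(\mathcal P)\le C(\log d)/d$, where $C$ depends only on the model.*

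This rate is optimal up to the logarithm whenever two segments have the same overall like probability $\sum_bp_b\alpha_{kb}$. To see this, take an integer $d\le\ell$ and $2d$ customers. Give one customer $\ell$ private items and let the others share $\ell$ items. The first customer is misclassified with probability at least $\min_kq_k$.

### 3.3. Panels are nearly the worst graphs

The *panel* is the complete bipartite graph with $\ell$ items and $\lceil\kappa\ell\rceil$ customers. To form *crossed panels*, take two panels and let one customer from each exchange $\lfloor\ell/2\rfloor$ items. This changes no degree.

**Theorem 4 (Panels and the factor two).**

1. *For every model and $\kappa$, the panel has $\mathrm{err}\ge e^{-(2E+o(1))\ell}$.*
2. *For every $\gamma<2$, there are a rigid model and constants $\kappa,E'>0$ such that, for large $\ell$, crossed panels have $\mathrm{err}\ge e^{-E'\ell}$ while the panel has $\mathrm{err}\le e^{-\gamma E'\ell}$.*

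In particular, restricting to graphs that are exactly regular on each side can at most double the worst-case exponent.

### 3.4. Limits of projection and other local rules

A rule is *$t$-local* if $\hat z_i$ depends only on the following:

- the parameters, the graph, and randomness independent of the data;
- the labels on paths of length at most $t$ from $i$;
- one common message taking at most $2^{\sqrt m}$ values, which may depend on all labels and even on the true types.

JSV's projection score under an item-specific pooled model uses paths of length two. Their $k$-means step divides the scores into intervals, whose endpoints can be sent in the message. When all degrees equal $\ell$, a score is specified by $O(\ell\log\ell)$ bits. Their method is therefore $2$-local on the graphs below for large $\ell$.

To describe what local rules can learn, start from the one-class partitions of $[K]$ and $[B]$. In each round, split the segment classes according to the numbers $\sum_{b\in J}p_b\alpha_{kb}$, where $J$ ranges over the current category classes. Simultaneously, split the category classes according to $\sum_{k\in A}q_k\alpha_{kb}$, where $A$ ranges over the current segment classes. The partitions stabilize within $K+B$ rounds. Summing over the final segment classes, put

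$$e_{\rm loc}=1-\sum_A\max_{k\in A}q_k.$$

**Theorem 5 (Accuracy of local rules).**

1. *For all $\ell\ge3$ and $t\ge1$, there is a graph with all degrees $\ell$ and $\ell^{8t}\le m\le2\ell^{8t}$ on which every $t$-local rule has misclassification rate at least $e_{\rm loc}-2m^{-1/8}$.*
2. *Some $(K+B)$-local rule has misclassification rate at most $e_{\rm loc}+Ce^{-cd}$ on every graph of minimum degree $d$. Here $c,C>0$ depend only on the model.*

## 4. Case study 1: Distinct like probabilities

Suppose all entries of $\alpha$ are distinct. An off-diagonal pair is then compatible with nothing, so traps use only diagonal relations. By Lemma A1(iii) below, $E=E_0$ for every $\kappa>0$. Hiding the categories costs nothing in the worst-case exponent. For $B=1$ this is the classical Chernoff bound, which is the best possible replacement for the exponent in JSV's Theorem 2.

Local rules can miss all of this information. Take

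$$q=(2/5,\,3/5),\qquad p=(1/2,\,1/2),\qquad\alpha=\begin{pmatrix}0.9&0.3\\0.4&0.8\end{pmatrix}.$$

Every weighted row and column average is $0.6$. JSV's separation conditions therefore hold if the categories are known. With hidden categories, refinement splits nothing, so $e_{\rm loc}=2/5$. This is the error of always guessing the larger segment. On the graphs of Theorem 5, the Bayes rule has error at most $e^{-(E_0-o(1))\ell}$.

## 5. Case study 2: Opposed tastes

Let $K=B=2$ and $\alpha_{11}=\alpha_{22}\ne\alpha_{12}=\alpha_{21}$. Then

$$E=\min\Big\{E_0,\ \kappa\log\frac1{2\sqrt{q_1q_2}}+\log\frac1{2\sqrt{p_1p_2}}\Big\}.\tag{2}$$

Indeed, two pairs are compatible exactly when both are diagonal or both are off-diagonal. A trap using only diagonal relations costs at least $E_0$. In any other trap, conditions 2 and 3 force relations made entirely of off-diagonal pairs to have customer mass at least $\kappa$ and item mass at least $1$. Taking $s=1/2$ gives the second term of (2) as a lower bound.

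That term is attained by $R=S=\{(1,2),(2,1)\}$ with $x_R=\kappa$ and $w_S=1$, because the resulting function of $s$ is concave and symmetric about $1/2$.

Any imbalance in the sizes of the segments or categories thus permits recovery. As the imbalance vanishes, $E/E_0\to0$, however different the segments' tastes are. With hidden categories, no guarantee can depend only on the separation between like probabilities.

## 6. Conclusions

With hidden categories and growing degrees, graph-free segmentation is possible exactly in rigid models. Its optimal exponent over $\mathcal G(\ell,\kappa)$ is given by (1). Pooled projection and its local extensions meet an earlier limit, set by refinement of average like probabilities.

We have not determined whether Theorem 2 holds without the degree cap, or whether its exponent can be reached in polynomial time or with unknown parameters. Graphs with a bounded number of labels per item also remain to be understood.

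## References

Abbe E, Bandeira AS, Bracher A, Singer A (2014) Decoding binary node labels from censored edge measurements: Phase transition and efficient recovery. arXiv:1404.4749.

Abbe E, Sandon C (2015) Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. *Proc. FOCS*.

Chen Y, Kamath G, Suh C, Tse D (2016) Community recovery in graphs with locality. arXiv:1602.03828.

Chen Y, Suh C, Goldsmith AJ (2016) Information recovery from pairwise measurements. arXiv:1504.01369.

Cover TM, Thomas JA (2006) *Elements of Information Theory*, 2nd ed. (Wiley).

Dreveton M, Gözeten A, Grossglauser M, Thiran P (2024) Universal lower bounds and optimal rates: Achieving minimax clustering error in sub-exponential mixture models. arXiv:2402.15432.

Erdős P, Sachs H (1963) Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg* 12.

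Gaudio J, Guan C, Niu X, Wei E (2024) Exact label recovery in Euclidean random graphs. arXiv:2407.11163.

Gaudio J, Jin A (2026) Exact recovery in the geometric hidden community model. arXiv:2601.17591.

Govaert G, Nadif M (2003) Clustering with block mixture models. *Pattern Recognition* 36.

Jagabathula S, Subramanian L, Venkataraman A (2017) A model-based projection technique for segmenting customers. arXiv:1701.07483.

Kanade V, Mossel E, Schramm T (2016) Global and local information in clustering labeled block models. *IEEE Trans. Inform. Theory* 62.

Kleitman DJ, Winston KJ (1982) On the number of graphs without 4-cycles. *Discrete Math.* 41.

Peled R, Spinka Y (2020) Long-range order in discrete spin systems. Preprint.

Ramana MV, Scheinerman ER, Ullman D (1994) Fractional isomorphism of graphs. *Discrete Math.* 132.

Sapozhenko AA (1987) On the number of connected subsets with given cardinality of the boundary in bipartite graphs. *Metody Diskret. Analiz.* 45.

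van den Berg J (1993) A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Comm. Math. Phys.* 152.

Zhou Z, Amini AA (2020) Optimal bipartite network clustering. *J. Machine Learning Res.* 21.

# Appendix

The constants $c,C>0$ depend only on the model and, where it is present, on $\kappa$. They may change from line to line. We use two standard facts.

First, a graph of maximum degree $\Delta$ has at most $(e\Delta)^a$ connected sets of size $a$ containing a given node. Second, suppose each of $Y_1,\dots,Y_L$ is an average of $r$ independent $[0,1]$-valued variables. Then Hoeffding's lemma gives

$$\mathbb E\min_aY_a\ge\min_a\mathbb EY_a-\sqrt{(\log L)/(2r)}.\tag{A1}$$

## A. Relations and certificates

A relation is *full* if both of its projections are onto. It is a *matching* if each of its blocks is a single pair.

**Lemma A1.**

(i) *If $R\sim S$, and $(A,A')$ and $(J,J')$ are blocks of $R$ and $S$, then $\alpha$ takes a single value on $(A\times J)\cup(A'\times J')$.*

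(ii) *If $R\sim S$ and one of them is full, the other is a matching. No off-diagonal pair is compatible with all of $\mathrm{Id}$.*

(iii) *All costs are nonnegative, continuous and concave in $s$, and $\psi_s(S\mid\omega)\ge\psi_s(S)$. For diagonal $S$ we have $\psi_s(S\mid\omega)\ge\psi_s(\mathrm{Id}\mid\omega)$, which is positive at $s=1/2$.*

(iv) *A relation with $\psi_{1/2}=0$ is full. In a rigid model, if $R\sim S$ and $\psi_{1/2}(R)=\psi_{1/2}(S)=0$, then both equal $\mathrm{Id}$.*

*Proof.* (i) Fix $(b,b')\in S$. The equality $\alpha_{kb}=\alpha_{k'b'}$ holds along every edge of $R$, and hence for all $(k,k')\in A\times A'$. Now fix such a pair and propagate along the edges of $S$.

(ii) If $S$ is full, then by (i) any two rows in $A$ coincide, as do any two rows in $A'$. Both sets are therefore singletons. A pair $(k,k')$ compatible with all of $\mathrm{Id}$ also has equal rows. The same arguments apply to columns.

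(iii) Nonnegativity, concavity and the first inequality follow from Hölder's inequality, and continuity is clear. Passing from $\mathrm{Id}$ to a diagonal $S$ deletes terms from the sum. Positivity holds because the rows are distinct.

(iv) Equality in Cauchy–Schwarz forces the blocks to cover both sides, and the two sides of each block to have equal probability. By (ii), two compatible relations of this kind are graphs of probability-preserving permutations. These permutations form a symmetry. ∎

*Proof of Lemma 1.* Put $M=\max(1,\kappa)$. Truncating every mass at $M$ preserves the constraints and does not increase the cost. The truncated traps form a closed bounded set, so the minimum is attained. Taking $w_{\mathrm{Id}}=1$ and all other masses zero gives $E\le E_0$.

A nontrivial symmetry has $\sigma\ne\mathrm{id}$, because the columns are distinct. Let $R,S$ be the graphs of $\sigma,\tau$, and take an off-diagonal $\omega\in R$. The masses $x_R=\kappa$ and $w_S=1$ then form a trap of cost zero.

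Conversely, a trap of cost zero has some $S$ with $w_S>0$ and $\psi_{1/2}(S\mid\omega)=0$. By Lemma A1(iii), $S$ is non-diagonal and $\psi_{1/2}(S)=0$. Condition 3 supplies $R\sim S$ with $\psi_{1/2}(R)=0$. By Lemma A1(iv), the model is not rigid. ∎

Fix a graph and a root customer $o$. A *certificate* consists of an off-diagonal customer pair $\omega=(k,k')$, a set of nodes $D\not\ni o$, and a relation $R_u$ of the appropriate kind for each $u\in D$. Its cost is

$$\Gamma=\max_s\Gamma_s,\qquad\Gamma_s=\sum_{u\in D\setminus N(o)}\psi_s(R_u)+\sum_{u\in D\cap N(o)}\psi_s(R_u\mid\omega).$$

Let $\zeta$ specify one block of each $R_u$, together with a label on each edge from $o$ to $D$. Given $z_o=k$, let $g(\zeta)$ be the probability that these labels occur and that each $z_u$ lies in the first side of its chosen block. Define $g'(\zeta)$ in the same way, using $z_o=k'$ and the second sides. Both are products over $u\in D$ of positive weights, and

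$$\sum_\zeta g(\zeta)^sg'(\zeta)^{1-s}=e^{-\Gamma_s}.\tag{A2}$$

**Lemma A2.** *Suppose the graph has $\nu\ge2$ nodes, $D$ contains every node except $o$, and $R_i\sim R_j$ on every edge within $D$. Then every rule misclassifies $o$ with probability at least $\nu^{-C}e^{-\Gamma}$.*

*Proof.* By Lemma A1(i), the labels within $D$ have the same conditional law under the events defining $g(\zeta)$ and $g'(\zeta)$. Different values of $\zeta$ give disjoint events. Since a rule cannot output both $k$ and $k'$, its error is at least

$$\sum_x\min\{\Pr[z_o=k,X=x],\ \Pr[z_o=k',X=x]\}\ge\min(q_k,q_{k'})\sum_\zeta\min\{g(\zeta),g'(\zeta)\}.$$

Group the nodes of $D$ by side, relation and adjacency to $o$. There are boundedly many groups. Let group $h$ have size $n_h$ and one-node weights $g_h,g'_h$. For probability vectors $\mu_h$ on the groups' alphabets, put

$$\Psi(\mu)=\sum_hn_h\sum_a\mu_h(a)\log\frac{\mu_h(a)}{g_h(a)},$$

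and define $\Psi'$ using $g'_h$. Both functions are convex. The minimax theorem, the Gibbs variational formula and (A2) give

$$\min_\mu\max(\Psi,\Psi')=\max_s\min_\mu\{s\Psi+(1-s)\Psi'\}=\Gamma.$$

Round a minimizer so that every $n_h\mu_h(a)$ is an integer. This changes $\Psi$ and $\Psi'$ by $O(\log\nu)$.

Both $g$ and $g'$ are constant on the set of $\zeta$ with these empirical distributions. That set has at least $\nu^{-C}\exp(\sum_hn_hH(\mu_h))$ elements, where $H$ denotes entropy (Cover and Thomas 2006, Chapter 11). Its mass under each of $g$ and $g'$ is therefore at least $\nu^{-C}e^{-\Gamma}$. ∎

For the upper bounds, draw $z'$ from the posterior distribution of $z$ given $X$. Then $(z',X)$ has the same law as $(z,X)$. Outputting $z'$ is a rule, so the Bayes error at $o$ is at most $\Pr[z'_o\ne z_o]$.

Write $\omega_u=(z_u,z'_u)$. An edge is *broken* if the pairs at its ends are incompatible. A certificate *holds* if $\omega_o=\omega$ and $\omega_u\in R_u$ for all $u\in D$. When $z_o\ne z'_o$, let $U$ be the component of $o$ in the subgraph induced by $\{u:z_u\ne z'_u\}$. Let $\rho<1$ be the largest value of $\sum_\xi\sqrt{f_{kb}(\xi)f_{k'b'}(\xi)}$ over entries with $\alpha_{kb}\ne\alpha_{k'b'}$.

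**Lemma A3.**

(i) *A fixed certificate holds with probability at most $e^{-\Gamma}$.*

(ii) *If all degrees are at most $\Delta$, the probability that $|U|=a$ and at least $h$ broken edges touch $U$ is at most $(C\Delta)^a\rho^h$.*

(iii) *The probability that the graph has at least $h$ broken edges is at most $C^{m+n}\rho^h$.*

*Proof.* (i) If the certificate holds, then for some $\zeta$ the event defining $g(\zeta)$ occurs for $(z,X)$ and the event defining $g'(\zeta)$ occurs for $(z',X)$. The probability is thus at most $\sum_\zeta\min(g,g')$. Apply (A2).

(ii) Fix the set $U$ and its pairs, in at most $(C\Delta)^a$ ways. The two assignments agree on the outside neighbors of $U$. Fix their common types $\beta$, which determines the broken edges touching $U$.

For any vector of labels on the edges touching $U$, the probability of all these specifications is at most $\Pr[\beta]$ times the smaller of the two label likelihoods. Bound the smaller by the geometric mean and sum over the labels. If at least $h$ edges are broken, the sum is at most $\Pr[\beta]\rho^h$. Now sum over $\beta$.

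(iii) Fix both assignments on all nodes and argue in the same way. ∎

## B. The lower bound

*Proof of Theorem 1.* Take an optimal trap with all masses at most $M$. Raise $x_{\mathrm{Id}}$ and $y_{\mathrm{Id}}$ to $M$, which costs nothing.

Create a root $o$, then $\lceil x_R\ell\rceil$ customers for each $R$, and $\lceil y_S\ell\rceil+\lceil w_S\ell\rceil$ items for each $S$. Join $o$ to $\lceil w_S\ell\rceil$ items of each class $S$. Join every other customer to all items whose relation is compatible with its own.

The root and the nodes with non-diagonal relations have the required degrees by Definition 2. The remaining nodes do as well, because they are joined to the whole opposite class $\mathrm{Id}$. There are $O(\ell)$ nodes, so the graph lies in $\mathcal G(\ell,\kappa)$ for large $\ell$.

The relations form a certificate of cost $E\ell+O(1)$. By Lemma A2, the root is misclassified with probability at least $\ell^{-C}e^{-E\ell}$. It is one of $O(\ell)$ customers, which proves the first bound.

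If a symmetry has $\sigma k\ne k$, then $\Pr[z_i=k,X=x]=\Pr[z_i=\sigma k,X=x]$ for all $i$ and $x$. Each customer's error is therefore at least $q_k$.

Finally, take $r$ disjoint copies of a graph. Given $X$ and the rule's randomness, the types in different copies are independent. Apply (A1) conditionally to the $K!$ relabelings of the output. The best relabeling has expected error at least $\mathrm{err}(\mathcal P)-\sqrt{\log(K!)/(2r)}$. ∎

## C. Asymptotic recovery on every graph

*Proof of Theorem 2.* The bound is trivial if $E=0$, so assume that the model is rigid. Let $\ell$ be large, put $\Delta=\ell^{9/8}$, and fix $\mathcal P\in\mathcal G(\ell,\kappa)$ and a customer $o$.

Summing Lemma A3(ii) over $a$ shows that, outside an event of probability $\ell^{-\ell}$, at most $C(|U|+\ell)\log\ell$ broken edges touch $U$. Assume this bound and $z_o\ne z'_o$. We show that one of a small family of expensive certificates must hold.

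**Step 1: Constructing a certificate.** Let $W$ consist of $o$ and the nodes of $U$ with more than $\ell^{1/2}$ broken edges. Then

$$|W|\le C(|U|+\ell)\ell^{-1/2}\log\ell.\tag{A3}$$

Start with $T=\emptyset$. For each off-diagonal pair $\eta$ of either kind, start with $F_\eta=\emptyset$ and repeat the following operation while possible. Choose $u\in U\setminus W$ with $\omega_u=\eta$ and $|N(u)\setminus F_\eta|>2\ell^{3/4}$. Add $u$ to $T$, and add to $F_\eta$ all neighbors joined to $u$ by unbroken edges. Each operation adds at least $\ell^{3/4}$ nodes to $F_\eta$.

When the process ends, define

$$Q_\eta=\{u:|N(u)\setminus F_\eta|\le2\ell^{3/4}\},\qquad F=N(o)\cup\bigcup_\eta F_\eta,\qquad\nu=|F|\ge\ell.$$

Every $u\in U\setminus W$ lies in $Q_{\omega_u}$, and so has at least $c\ell$ neighbors in $F$. Counting edges gives $|U\setminus W|\le C\nu\ell^{1/8}$. Substituting in (A3), and counting the operations, we obtain

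$$|W|\le C\nu\ell^{-3/8}\log\ell,\qquad|T|\le C\nu\ell^{-3/4}.\tag{A4}$$

Set $\omega=\omega_o$ and $D=F\setminus W$. For $u\in D$, let $R_u$ consist of the pairs $\theta$ of the appropriate kind that satisfy both of the following:

- $\theta$ is diagonal or $u\in Q_\theta$;
- $\theta$ is compatible with every $\eta$ for which $u\in F_\eta$.

This certificate holds. The pair $\omega_u$ satisfies the second condition by the construction of $F_\eta$. For the first, note that $u$ has a neighbor in $U$. If $\omega_u$ is off-diagonal, then $u\in U\setminus W$, so $u\in Q_{\omega_u}$.

Let $\mathcal C_\nu$ be the deterministic family of certificates that can arise in this way with $|F|=\nu$.

**Step 2: Counting certificates.** The certificate is determined by $W$, $T$, the pairs on $T\cup\{o\}$, and the broken edges at nodes of $T$.

Every node of $U\setminus W$ has a neighbor in some $F_\eta$, and so lies within distance two of $T$. The set $U$ is connected and contains $T\cup W$. Hence $T\cup W$ is connected in the graph that joins nodes at distance at most five. That graph has maximum degree at most $\Delta^6$, and $o\in W$.

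Each node of $T$ has at most $(\Delta+1)^{\sqrt\ell}$ possible sets of broken edges. For given sizes $|W|$ and $|T|$, there are therefore at most $\exp\{C(|W|+\sqrt\ell\,|T|)\log\ell\}$ choices. Summing over the sizes allowed by (A4) gives

$$\log|\mathcal C_\nu|\le C\nu\ell^{-1/4}\log\ell.\tag{A5}$$

**Step 3: Compatibility along edges.** Let $D_1$ be the set of nodes of $D$ with non-diagonal relations. Call an edge *good* if both ends lie in $D$ and have compatible relations, and *bad* otherwise. An edge $uv$ with $u\in D_1$ is good unless one of the following occurs:

- $v\in W$;
- $v\notin F_\eta$ for some off-diagonal $\eta\in R_u$;
- $v\in D$, and $u\notin F_\eta$ for some off-diagonal $\eta\in R_v$.

Indeed, if none occurs, then $v\in D$ and each off-diagonal pair of either relation is compatible with the whole other relation. Two diagonal pairs are always compatible.

The first case accounts for at most $|W|\Delta$ edges. By the definition of $Q_\eta$, the other two account for at most $C\nu\ell^{3/4}$. By (A4),

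$$\#\{\text{bad edges touching }D_1\}\le C\nu\ell^{3/4}\log\ell.\tag{A6}$$

**Step 4: Cost grows with size.** Let $D_0$ be the set of nodes of $D$ whose term in $\Gamma_{1/2}$ is zero. For $u\in D_0$, Lemma A1(iii) and (iv) show that $\psi_{1/2}(R_u)=0$ and that $R_u$ is full.

This relation is not $\mathrm{Id}$. Lemma A1(ii) excludes that when $u$ lies in some $F_\eta$, and Lemma A1(iii) excludes it when $u\in N(o)$. Thus $D_0\subseteq D_1$, and by Lemma A1(iv) no good edge has both ends in $D_0$.

Summing degrees over $D_0$ and using (A6) gives

$$c\ell|D_0|\le C\nu\ell^{3/4}\log\ell+\Delta|D\setminus D_0|.$$

By (A4), $|D|\ge\nu/2$. It follows that $|D\setminus D_0|\ge c\nu\ell^{-1/8}$. There are finitely many relations, so every nonzero term of $\Gamma_{1/2}$ is at least $c$. Hence

$$\Gamma\ge c\nu\ell^{-1/8}.\tag{A7}$$

**Step 5: Cheap certificates converge to traps.** Fix $0<\varepsilon<\min(1,E)$. We claim that for all large $\ell$, uniformly in the graph, the root and $\nu$, every certificate in $\mathcal C_\nu$ satisfies

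$$\Gamma\ge(E-\varepsilon)\ell.\tag{A8}$$

Suppose there is a sequence of counterexamples with $\ell\to\infty$. By (A7), $\nu=O(\ell^{9/8})$. By (A4) and (A6), $|W|=o(\ell)$ and only $o(\ell^2)$ bad edges touch $D_1$.

Let $x_R\ell$ count the customers of $D$ with relation $R$. Let $y_S\ell$ and $w_S\ell$ count the items with relation $S$ in $D\setminus N(o)$ and $D\cap N(o)$, respectively. Truncate these masses at $M$. Pass to a subsequence on which they converge and $\omega$ is constant.

The limit satisfies condition 1 of Definition 2, because $|N(o)\setminus W|\ge\ell-o(\ell)$. Now take a non-diagonal relation with positive limiting mass. It is carried by $\Omega(\ell)$ nodes, so one of these nodes has only $o(\ell)$ bad edges. Its other neighbors lie in $D$ and have compatible relations. Its minimum degree then gives condition 2 or 3 in the limit.

The limit is therefore a trap of cost at most $E-\varepsilon$, contradicting (1).

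**Step 6: The union bound.** Combine (A7) and (A8) with weights $\varepsilon$ and $1-\varepsilon$. Lemma A3(i) and (A5) give

$$\Pr[z_o\ne z'_o]\le\ell^{-\ell}+e^{-(1-\varepsilon)(E-\varepsilon)\ell}\sum_{\nu\ge\ell}\exp\big\{-\nu\big(\varepsilon c\ell^{-1/8}-C\ell^{-1/4}\log\ell\big)\big\}.$$

The sum tends to zero. Since $\varepsilon$ is arbitrary, the upper bound follows. Theorem 1 supplies the matching lower bound. ∎

*Proof of Corollary 1.* Part 1 follows from Theorem 2 and a union bound.

For part 2, take $r=\lfloor m/(C\ell)\rfloor$ copies of the graph in Appendix B. The copies are independent, and each root has Bayes error $\delta\ge e^{-(E+o(1))\ell}$. Any rule classifies all roots correctly, up to relabeling, with probability at most $K!(1-\delta)^r$. This tends to zero because $r\delta\ge m^{\varepsilon-o(1)}$. ∎

*Proof of Theorem 3.* We may assume that $d$ is large. Put $L=C_1\log d\le\ell$ for a sufficiently large constant $C_1$. Independently of $(z,z',X)$, include each item in a set $T$ independently with probability $L/\ell$.

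Let $\Phi=(T,(\omega_j)_{j\in T})$. For customer $i$, put $S_i=\{\omega_j:j\in T\cap N(i)\}$. Let $R_i$ be the possibly empty set of customer pairs compatible with all of $S_i$.

By Lemma A3(iii), the expected number of broken edges is at most $C(m+n)$. The event $\omega_i\notin R_i$ requires a broken edge from $i$ to $T$, so

$$\sum_i\Pr[\omega_i\notin R_i]\le C(m+n)L/\ell\le CmL/d.\tag{A9}$$

The customer types are independent of each other and of $T$. Writing $I$ for mutual information, we get

$$\sum_iI(z_i;\Phi)\le H(\Phi\mid T)\le2(nL/\ell)\log B\le CmL/d.\tag{A10}$$

The same bound holds for $z'$.

Choose $\varepsilon_0>0$ so that $2\varepsilon_0$ is smaller than every $p_b$ and every nonzero $|p_b-p_{b'}|$. Call $i$ *balanced* if, under both $z$ and $z'$, the count of each category $b$ in $T\cap N(i)$ is within $\varepsilon_0L$ of $p_bL$. These counts are binomial with mean $p_bL$. Thus $i$ is unbalanced with probability at most $Ce^{-cL}\le C/d$.

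If $i$ is balanced, then $S_i$ is full, so $R_i$ is empty or a matching. Suppose further that $R_i$ is the graph of a $q$-preserving permutation. By Lemma A1(ii), $S_i$ is then the graph of a permutation, and balance forces this permutation to preserve $p$. Rigidity gives $R_i=\mathrm{Id}$.

Consequently, if $i$ is balanced and $R_i\ne\mathrm{Id}$, no distribution supported on $R_i$ has both marginals equal to $q$. By compactness, every distribution $\mu$ on $[K]^2$, with marginals $\mu_1,\mu_2$, then satisfies

$$\mu([K]^2\setminus R_i)+\mathrm{KL}(\mu_1\|q)+\mathrm{KL}(\mu_2\|q)\ge c.$$

Balance and $R_i$ are determined by $\Phi$. Apply this inequality to the conditional law of $\omega_i$ given $\Phi$, and take expectations:

$$c\Pr[i\text{ balanced},\,R_i\ne\mathrm{Id}]\le\Pr[\omega_i\notin R_i]+I(z_i;\Phi)+I(z'_i;\Phi).$$

If $R_i=\mathrm{Id}$ and $\omega_i\in R_i$, then $z_i=z'_i$. Summing over $i$ and using (A9) and (A10) gives $\sum_i\Pr[z_i\ne z'_i]\le CmL/d$. ∎

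## D. Panels

*Proof of Theorem 4.* **Part 1.** In an optimal trap, choose $S$ minimizing $\psi_{1/2}(S\mid\omega)$ among the relations with $w_S>0$. If $S$ is diagonal, put $R=\mathrm{Id}$. Otherwise choose $R$ minimizing $\psi_{1/2}(R)$ among those with $R\sim S$ and $x_R>0$.

Let $\phi(s)=\kappa\psi_s(R)+\psi_s(S\mid\omega)$. Conditions 1 and 3 give $\phi(1/2)\le E$. Concavity and nonnegativity give

$$\phi(s)\le\phi(s)+\phi(1-s)\le2\phi(1/2)\le2E.$$

Assign $R$ to all non-root customers of the panel and $S$ to all its items. Lemma A2 now gives the bound, since the root is one of $O(\ell)$ customers.

**Part 2.** Let $0<\varepsilon<1/4$ and $q=(1/2,1/2)$. Take four equally likely categories, whose columns are the elements of $\{\varepsilon,1-\varepsilon\}\times\{2\varepsilon,1-2\varepsilon\}$. The two rows share no value. The model is therefore rigid, and off-diagonal customer pairs are compatible with nothing.

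Let $S_k=\{(b,b'):\alpha_{kb}=\alpha_{kb'}\}$, the set of item pairs compatible with $(k,k)$. For $\omega=(1,2)$,

$$\psi_s(S_1\mid\omega)=(1-s)\log2-\log\big(\varepsilon^s+(1-\varepsilon)^s\big)\le(1-s)\log2,$$

$$\psi_s(S_2\mid\omega)=s\log2-\log\big((2\varepsilon)^{1-s}+(1-2\varepsilon)^{1-s}\big)\le s\log2.$$

Reversing $\omega$ replaces $s$ by $1-s$. Put $E_\varepsilon=\min_k\max_s\psi_s(S_k\mid\omega)$. The formulas show that $E_\varepsilon\to\log2$ as $\varepsilon\to0$.

In the crossed panels, let $o$ be one of the two exchanging customers. Assign $\{(k,k)\}$ to the non-exchanging customers of panel $k$, and $S_k$ to the neighbors of $o$ in panel $k$. Assign $\mathrm{Id}$ to every other non-root node. The exchanging customers share no item, so Lemma A2 applies. The cost is at most $(2\kappa+\tfrac12)\ell\log2+O(1)$, and hence

$$\mathrm{err}(\text{crossed panels})\ge\exp\{-((2\kappa+\tfrac12)\log2+o(1))\ell\}.$$

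In a single panel, fix any customer $o$. By Lemma A3(iii), fewer than $\ell\log\ell$ edges are broken, except with probability $e^{-c\ell\log\ell}$. Some customer other than $o$ then has $O(\log\ell)$ broken edges. Its pair must be $(k,k)$ for some $k$, so all but $O(\log\ell)$ items have pairs in $S_k$.

If also $z_o\ne z'_o$, then one of $e^{O(\log^2\ell)}$ certificates holds, each of cost at least $E_\varepsilon\ell-O(\log\ell)$. Lemma A3(i) gives $\mathrm{err}(\text{panel})\le e^{-(E_\varepsilon-o(1))\ell}$.

Take $E'=(3\kappa+\tfrac12)\log2$, with $\kappa$ and $\varepsilon$ small enough that $\gamma E'<E_\varepsilon$. ∎

## E. Local rules

*Proof of Theorem 5.* **Part 1.** By Erdős and Sachs (1963), there is an $\ell$-regular graph of girth greater than $2t$ on at most $4\ell^{2t}$ vertices. Its bipartite double cover also has girth greater than $2t$. Take $r$ disjoint copies of the cover so that $\ell^{8t}\le m\le2\ell^{8t}$. Then $r\ge m^{3/4}/4$.

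The edges visible to customer $i$ form a tree. Condition on the final refinement class of every node in this tree. Consider a leaf other than $i$. Because the partitions are stable, averaging over the leaf's type makes the law of its edge label depend only on the classes of the two endpoints. In particular, that label is independent of all remaining types and labels.

Removing leaves one at a time shows that, given the classes, the visible labels are independent of $z_i$. For each fixed message and random seed, the error at $i$ is therefore at least $e_{\rm loc}$.

With the message and seed fixed, the error fractions in different copies are independent. By (A1), the expected error under the best message is at least

$$e_{\rm loc}-\sqrt{\sqrt m\,\log2/(2r)}\ge e_{\rm loc}-2m^{-1/8}.$$

**Part 2.** Every node estimates its class in successive rounds of refinement. Let $\delta_h$ bound each node's error probability in round $h$, with $\delta_0=0$.

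For each current class on the other side, a node computes the fraction of its edges that carry a like and lead to a node estimated to lie in that class. Fix $\varepsilon>0$ below a quarter of every nonzero gap between the numbers compared during refinement.

With true classes in place of estimates, these fractions are within $\varepsilon$ of the numbers defining the next refinement, except with probability $Ce^{-cd}$. This follows from Hoeffding's inequality, conditionally on the node's own type. By Markov's inequality, more than an $\varepsilon$ fraction of its neighbors have wrong estimates with probability at most $\delta_h/\varepsilon$.

The node chooses the subclass of its estimated class whose numbers are nearest to these fractions in the maximum norm. This gives $\delta_{h+1}\le C\delta_h+Ce^{-cd}$. After $K+B$ rounds, each customer is assigned the most probable segment in its estimated class. The misclassification rate is at most $e_{\rm loc}+Ce^{-cd}$. ∎
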